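# Slow points of the local empirical process, uniformly in the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal D_{n,h,t}$ be the local uniform empirical process at location $t$ with bandwidth $h$, and let $\mathcal S$ be the Strassen ball. Varron showed that, for fixed $t$, the functions $\mathcal D_{n,h,t}/(2h\log\log n)^{1/2}$ approach $\sqrt2\,\mathcal S$ uniformly over a range of bandwidths, and asked whether the factor $\sqrt2$ can be removed. We determine how far this bound can be lowered when $t$ may depend on the whole sample. Almost surely, the factor can be removed, for all admissible ranges at once, on a set of locations of Hausdorff dimension one and Lebesgue measure zero. For the range $n^{-b}\le h\le n^{-a}$, with $0<a<b<1$, the cluster set contains $\mathcal S$ at every location, and
$$\min_{0\le t<1}\ \limsup_{n\to\infty}\Big(\sup_{n^{-b}\le h\le n^{-a}}\frac{\|\mathcal D_{n,h,t}\|^2}{h}-2\log\log n-3\log\log\log n\Big)=\log\frac{(\log (b/a))^2}{\pi}.$$
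For each $x$ not smaller than this constant, the locations where the upper limit equals $x$ almost surely have Hausdorff dimension $1-\pi^{-1/2}\log(b/a)\,e^{-x/2}$.

## 1. Introduction

Take independent uniform variables $U_1,U_2,\dots$ on $[0,1]$, with empirical distribution function $F_n$ and quantile function $F_n^{\leftarrow}$. Put $\alpha_n(t):=\sqrt n(F_n(t)-t)$ and $\beta_n(t):=\sqrt n(F_n^{\leftarrow}(t)-t)$. For $0\le t<t+h\le1$, the local empirical and quantile processes are
$$\mathcal D_{n,h,t}(s):=\alpha_n(t+hs)-\alpha_n(t),\qquad \mathcal D'_{n,h,t}(s):=\beta_n(t+hs)-\beta_n(t),\qquad s\in[0,1].$$
We write $\log_2:=\log\log$ and $\log_3:=\log\log\log$, always with argument at least $16$. The sup norm on $[0,1]$ is $\|\cdot\|$, and $d(f,A):=\inf_{g\in A}\|f-g\|$. For absolutely continuous $g$ with $g(0)=0$, let $\|g\|_H^2:=\int_0^1\dot g^2$. Finally, set
$$\mathcal S:=\{g:\ \|g\|_H\le1\},\qquad \xi_{n,h,t}:=\frac{\mathcal D_{n,h,t}}{(2h\log_2n)^{1/2}}.$$

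Fix $t$. By a theorem of Mason (1988), the cluster set of $(\xi_{n,h_n,t})$ is almost surely $\mathcal S$ whenever
$$h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad nh_n/\log_2n\to\infty.\tag{1.1}$$
Varron (2012, Theorem 1) considered two sequences $\mathfrak h_n<h_n/2$ obeying (1.1). He proved that
$$\lim_{n\to\infty}\ \sup_{\mathfrak h_n\le h\le h_n}d(\xi_{n,h,t},\,c\,\mathcal S)=0\tag{1.2}$$
holds almost surely with $c=\sqrt2$. He obtained $c=1$ for very narrow ranges, and left open whether $c=1$ is possible in general.

At a fixed location it is not. This is to be expected, since the same factor $\sqrt2$ occurs in Csáki's (1977) law for the standardized empirical process, and it will follow from our estimates. The null set, however, depends on $t$. We therefore ask:

*Does (1.2) hold with $c=1$ at some random locations? Can any location do better? What is the exact lowest boundary that some location respects?*

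These are questions about slow points. For a Brownian motion $B$, Kahane (1974) found points where $\limsup_{h\downarrow0}|B(t+h)-B(t)|/\sqrt h$ is finite. Davis (1983) and Greenwood and Perkins (1983) showed that the infimum of this quantity over $t$ is $1$, and Perkins (1983) computed the associated dimensions. Khoshnevisan and Lee (2026) recently obtained the dimension of the slow points of fractional Brownian motion. In those works the boundary is a constant multiple of the standard deviation, and the dimension is expressed through an implicit exponent. For the empirical process, Deheuvels and Mason (1995) studied the opposite kind of exceptional points, where increments are unusually large.

Our problem has two free parameters, $n$ and $h$. As a result, the iterated logarithm survives at every location, and the critical constant and the dimensions have closed forms.

The results are stated in §2 and proved in §§3, 4 and 5.

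## 2. Main results

Call $t\in[0,1)$ a *Strassen point* if
$$\lim_{m\to\infty}\ \sup\Big\{d(\xi_{n,h,t},\mathcal S):\ n\ge16,\ \frac{m\log_2n}{n}\le h\le\frac1m\Big\}=0.$$
At such a point, (1.2) holds with $c=1$ simultaneously for all sequences $\mathfrak h_n\le h_n$ with $h_n\to0$ and $n\mathfrak h_n/\log_2n\to\infty$. We write $\dim$ for Hausdorff dimension.

**Theorem 1.** *Almost surely, the set of Strassen points has dimension one in every nondegenerate subinterval of $[0,1)$.*

The next result is the matching lower bound. From now on we fix $0<a<b<1$ and put
$$\mathcal H_n:=[n^{-b},n^{-a}],\qquad \mathcal C(t):=\Big\{g:\ \liminf_{n\to\infty}\inf_{h\in\mathcal H_n}\|\xi_{n,h,t}-g\|=0\Big\}.$$

**Theorem 2.** *(i) Almost surely, $\mathcal C(t)\supset\mathcal S$ for every $t\in[0,1)$.*

*(ii) For each fixed $t\in[0,1)$, almost surely $\mathcal C(t)=\sqrt2\,\mathcal S$.*

**Remark.** By Theorems 1 and 2(i), the family $\{\mathcal C(t):0\le t<1\}$ has a least element, namely $\mathcal S$. Part (ii) is included for comparison. With Fubini's theorem, it shows that the Strassen points form a Lebesgue null set.

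The two thresholds have a simple heuristic explanation. There are about $V^2$ nearly independent pairs $(n,h)$ with $h\in\mathcal H_n$ and $h\ge e^{-V}$. Each brings $\xi_{n,h,t}$ close to $g$ with probability about $V^{-\|g\|_H^2}$. A given location thus avoids $g$ with probability about $\exp(-V^{2-\|g\|_H^2})$, and there are about $e^V$ locations to choose from.

Our main result locates the transition for the norm up to $o(1)$. Define
$$\Lambda(t):=\limsup_{n\to\infty}\Big(\sup_{h\in\mathcal H_n}\frac{\|\mathcal D_{n,h,t}\|^2}{h}-2\log_2n-3\log_3n\Big),$$
$$\theta(x):=\frac{\log(b/a)}{\sqrt\pi}\,e^{-x/2},\qquad x_*:=\log\frac{(\log(b/a))^2}{\pi},$$
so that $\theta(x_*)=1$.

**Theorem 3.** *(i) Almost surely, $\min_{0\le t<1}\Lambda(t)=x_*$, and the minimum is attained on a dense set.*

*(ii) For each real $x\ge x_*$, almost surely,*
$$\dim\{t:\Lambda(t)=x\}=\dim\{t:\Lambda(t)\le x\}=1-\theta(x).$$

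*Both statements also hold for the function $\widetilde\Lambda\le\Lambda$ obtained by replacing $\|\mathcal D_{n,h,t}\|$ with $|\mathcal D_{n,h,t}(1)|$.*

**Remark.** For the density estimator $f_{n,h}(t):=(F_n(t+h)-F_n(t))/h$, we have $\mathcal D_{n,h,t}(1)^2/h=nh(f_{n,h}(t)-1)^2$. Consider the inequality
$$\sup_{h\in\mathcal H_n}nh\,(f_{n,h}(t)-1)^2\le2\log_2n+3\log_3n+x.$$
If $x<x_*$, it fails infinitely often at every location. If $x>x_*$, it holds for all large $n$ on a set of positive dimension. At a fixed location, the correct leading term is $4\log_2n$.

**The local quantile process.**

**Corollary.** *If $b<1/2$, Theorems 2 and 3 remain true with $\mathcal D'$ in place of $\mathcal D$. Moreover, almost surely, $\mathcal D'$ satisfies (1.2) on $\mathcal H_n$ with $c=1$ at every Strassen point.*

Indeed, $\|\alpha_n+\beta_n\|=O(n^{-1/4}\log n)$ almost surely (Kiefer, 1970). So $h^{-1/2}\|\mathcal D_{n,h,t}+\mathcal D'_{n,h,t}\|$ is bounded by a negative power of $n$, uniformly in $t$ and $h\in\mathcal H_n$. Also, $h^{-1/2}\|\mathcal D_{n,h,t}\|=O(\log n)$ by Lemma 4.1 below. Hence $\Lambda$ and $\widetilde\Lambda$ are unchanged, and $\mathcal C(t)$ becomes $-\mathcal C(t)$. For $b>1/2$, the two processes need different normalizations even at a fixed interior point (Deheuvels, 1997).

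## 3. Proof of Theorem 1

### 3.1 Two tools

**Fact 1.** *Let $Z$ be a centred Poisson measure of unit intensity, or a Gaussian white noise, on the plane. Let $R=(y_0,y_1]\times(s_0,s_1]$ have area $m$. For $z>0$,*
$$\mathbb P\Big(\sup_{(y,s)\in R}\big|Z((y_0,y]\times(s_0,s])\big|>\sqrt{2mz}+z\Big)\le32e^{-z}.$$
*In the Gaussian case the term $+z$ can be omitted.*

This follows by applying Doob's $L^2$ inequality in each variable to $\exp(\pm\lambda Z/2)$, and then using Bernstein's bound on the Laplace transform.

The $\gamma$-energy of a measure $\mu$ is $\mathcal I_\gamma(\mu):=\iint|t-t'|^{-\gamma}\mu(dt)\mu(dt')$. If it is finite, $\mu$ gives no mass to Borel sets of dimension less than $\gamma$ (Mörters and Peres, 2010, Chapter 4). The next lemma is the usual second moment method.

**Lemma 3.1.** *Let $I\subset[0,1)$ be a nondegenerate compact interval and $0\le\gamma<1$. Let $(E_V)$ be a decreasing sequence of jointly measurable random subsets of $I$. Suppose that $p_V:=\mathbb P(t\in E_V)>0$ does not depend on $t$, and that for all $V$ and $t\ne t'$,*
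$$\mathbb P(t,t'\in E_V)\le p_V^2\,\kappa(|t-t'|),\qquad\text{where }\int_0^{|I|}r^{-\gamma}\kappa(r)\,dr<\infty.$$
*Let $\Gamma$ be either the set of Strassen points or a set $\{\Lambda\le x\}$, and suppose that $\bigcap_V\overline{E_V}\subset\Gamma$ almost surely. Then, almost surely, $\Gamma\cap I$ carries a probability measure of finite $\gamma$-energy.*

*Proof.* Put $\mu_V(dt):=p_V^{-1}1_{E_V}(t)\,dt$. Then $\mathbb E\mu_V(I)=|I|$, and $\mathbb E\mu_V(I)^2\le\mathbb E\mathcal I_\gamma(\mu_V)$, which is bounded in $V$. The Paley–Zygmund and Markov inequalities give $c>0$ such that
$$\mathbb P\big(\mu_V(I)\ge c,\ \mathcal I_\gamma(\mu_V)\le1/c\big)\ge c\qquad\text{for all }V.$$
With probability at least $c$, these events occur for infinitely many $V$. A weak limit point along such $V$ is nonzero and is carried by $\bigcap_V\overline{E_V}$. It has finite energy by lower semicontinuity. So the conclusion holds with positive probability.

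The relation $t\in\Gamma$ is Borel in $((U_i),t)$. The conclusion therefore defines an analytic, hence universally measurable, set of sequences $(U_i)$. This set is invariant under finite permutations, so it has probability one by the Hewitt–Savage law. $\square$

### 3.2 A Poisson estimate

Let $N$ be a Poisson process of unit intensity on $(0,\infty)^2$. We may assume that its points in $(0,\infty)\times(0,1]$ are the $(\tau_i,U_i)$, with $\tau_1<\tau_2<\cdots$. Put
$$\Pi_t(y,s):=N((0,y]\times(t,t+s])-ys,\qquad \Delta_t(y,h):=d\big(\Pi_t(y,h\,\cdot),\ (2yh\log_2y)^{1/2}\mathcal S\big).$$
We have $\sqrt n\,\mathcal D_{n,h,t}(s)=\Pi_t(\tau_n,hs)+(\tau_n-n)hs$, and $\tau_n-n=O((n\log_2n)^{1/2})$ almost surely. Hence, outside a single null set, $t$ is a Strassen point whenever
$$\frac{\Delta_t(y,h)}{(2yh\log_2y)^{1/2}}\to0\qquad\text{as }h\to0\text{ and }\frac{yh}{\log_2y}\to\infty.\tag{3.1}$$

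If $g\in\mathcal S$ and $0<r\le1$, then $g(r\,\cdot)\in\sqrt r\,\mathcal S$ and $g((\cdot-r)_+)\in\mathcal S$. The first property shows that $\Delta_t(y,h)$ is nondecreasing in $h$. The second, with the identity $\Pi_t(y,s)=\Pi_t(y,s\wedge\delta)+\Pi_{t+\delta}(y,(s-\delta)_+)$, gives
$$\Delta_t(y,h)\le\Delta_{t+\delta}(y,h)+\sup_{s\le\delta}|\Pi_t(y,s)|,\qquad0<\delta\le h.\tag{3.2}$$

**Lemma 3.2.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $t\ge0$, $h>0$ and $j\ge6$,*
$$\mathbb P\Big(\exists y\ge e^{j/2}:\ \Delta_t(y,h)>4\varepsilon(2yh\log_2y)^{1/2}+C_\varepsilon\log_2y\Big)\le C_\varepsilon j^{-\varepsilon}.\tag{3.3}$$

*Proof.* Fix an integer $k\ge3$, put $\ell:=\log k$, and consider $y\in[e^k,e^{k+1}]$. Let $q:=\lceil8e/\varepsilon^2\rceil$, and let $f_y$ be the linear interpolation of $\Pi_t(y,h\,\cdot)$ at the points $i/q$. Apply Fact 1, with $z=2\ell$, to $q$ rectangles of area $e^{k+1}h/q$. Outside an event of probability at most $32qk^{-2}$, we get for all these $y$
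$$\|\Pi_t(y,h\,\cdot)-f_y\|\le\varepsilon(2yh\ell)^{1/2}+4\ell.$$

Choose a finite set $\mathcal Z$ of unit vectors of $\mathbb R^q$ such that $|x|\le(1+\varepsilon)\max_{z\in\mathcal Z}\langle z,x\rangle$ for all $x\in\mathbb R^q$. Put
$$M_z(y):=\sqrt q\sum_{i=1}^qz_i\big(f_y(i/q)-f_y((i-1)/q)\big),$$
so that $\|f_y\|_H\le(1+\varepsilon)\max_{z\in\mathcal Z}M_z(y)$. Each $M_z$ is a centred compound Poisson process with variance $yh$ and jumps bounded by $\sqrt q$. Bernstein's maximal inequality gives
$$\mathbb P\Big(\sup_{y\le y_1}M_z(y)>(2(1+\varepsilon)y_1h\ell)^{1/2}+\sqrt q\,\ell\Big)\le k^{-1-\varepsilon}.$$
Let $y_1$ run through a geometric grid of ratio $1+\varepsilon$ covering $[e^k,e^{k+1}]$. Outside an event of probability $O_\varepsilon(k^{-1-\varepsilon})$, we obtain for all $y$ in this interval
$$\|f_y\|_H\le(1+\varepsilon)^2(2yh\ell)^{1/2}+2\sqrt q\,\ell.$$
Since $\|\cdot\|\le\|\cdot\|_H$, the distance from $f_y$ to $(2yh\ell)^{1/2}\mathcal S$ is then at most $3\varepsilon(2yh\ell)^{1/2}+2\sqrt q\,\ell$. Now use $\ell\le\log_2y$ and sum over $k\ge\lfloor j/2\rfloor$. $\square$

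### 3.3 Construction of the exceptional set

Throughout the paper we write
$$\delta_v:=e^{-v}v^{-8},\qquad v\ge1.$$
For large integers $j$, let $B_j(t)$ be the event that at least one of the following happens:

(a) the event in (3.3) occurs at location $t+\delta_j$, with $h=e^{-j}$ and $\varepsilon=1/m$, for some integer $2\le m\le m_j$;

(b) $N$ has a point in $(0,e^jj^{-2}]\times(t+e^{-j-1},t+e^{-j}]$.

Event (b) has probability at most $j^{-2}$. By Lemma 3.2, we can let $m_j\to\infty$ so slowly that $\mathbb P(B_j(t))\le(\log j)^{-2}$ for all $j\ge j_0$.

The event $B_j(t)$ depends only on the points of $N$ whose second coordinate lies in $(t+\delta_j,t+2e^{-j}]$. It is therefore independent of the family $\{B_i(t):i>j+g_j\}$, where $g_j:=\lceil8\log j\rceil$. Enlarge $j_0$ so that $4g_j\le(\log j)^2$ for $j\ge j_0$.

Let $p_{j,V}$ be the probability that none of $B_j(t),\dots,B_V(t)$ occurs, with $p_{j,V}=1$ if $j>V$. It does not depend on $t$. We claim that
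$$p_{j,V}\ge\big(1-2(\log j)^{-2}\big)\,p_{j+1,V},\qquad j\ge j_0.\tag{3.4}$$
The argument is the induction behind the Lovász local lemma; Peres and Schlag (2010) use it in a similar way across scales. The claim is trivial for $j>V$. If it holds at all indices larger than $j$, then
$$p_{j+1,V}\ge\big(1-2g_j(\log j)^{-2}\big)p_{j+g_j+1,V}\ge\tfrac12\,p_{j+g_j+1,V}.$$
By independence,
$$p_{j+1,V}-p_{j,V}\le\mathbb P(B_j(t))\,p_{j+g_j+1,V}\le2(\log j)^{-2}p_{j+1,V},$$
which proves (3.4).

Fix a nondegenerate compact interval $I\subset[0,1)$. Let $E_V$ be the set of $t\in I$ at which none of $B_{j_0}(t),\dots,B_V(t)$ occurs. Given $r=|t-t'|>0$, let $w$ be the least integer $w\ge j_0$ with $2e^{-w}\le r$. The families $(B_j(t))_{j\ge w}$ and $(B_j(t'))_{j\ge w}$ are independent. So (3.4) gives
$$\mathbb P(t,t'\in E_V)\le p_{w,V}^2\le p_{j_0,V}^2\prod_{j=j_0}^{w-1}\big(1-2(\log j)^{-2}\big)^{-2}.$$
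The product is $r^{-o(1)}$ as $r\to0$. Hence the moment conditions of Lemma 3.1 hold for every $\gamma<1$.

### 3.4 End of the proof

It remains to show that, almost surely, every $t\in\bigcap_V\overline{E_V}$ satisfies (3.1). Write $\ell:=\log_2y$ and
$$\sigma_j(t,y):=\sup_{s\le\delta_j}|\Pi_t(y,s)|.$$
Apply Fact 1 to the rectangles $(0,e^{k+1}]\times(i\delta_j,(i+2)\delta_j]$, for $0\le i\le1/\delta_j$ and $k\ge3$, with $z=2j+2\log k$. The probabilities are summable over $(i,j,k)$. So there is an absolute constant $K\ge1$ such that, almost surely, for all large $j$, all $y\ge e^{j/2}$ and all $t\in[0,1]$,
$$\sigma_j(t,y)\le K\big((y\delta_j(j+\ell))^{1/2}+j+\ell\big).\tag{3.5}$$

Fix such $j$ and $y$. Take $V\ge2j$ so large that the second coordinates of the points of $N$ in $(0,y]\times(0,2]$ are more than $e^{-V}$ apart. We claim that, for $t\in E_V$,
$$\sigma_j(t,y)\le2Kj^{-1}(ye^{-j}\ell)^{1/2}+K\ell.\tag{3.6}$$
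If $ye^{-j}>j^4$, this follows from (3.5).

Suppose that $ye^{-j}\le j^4$, and put $i_0:=j+\lfloor8\log j\rfloor$. Then $e^{-i_0}\ge\delta_j$, and $e^ii^{-2}\ge y$ for all $i\ge i_0$, since $j$ is large. As (b) fails at the indices $i_0,\dots,V$, the rectangle $(0,y]\times(t+e^{-V-1},t+\delta_j]$ contains no point of $N$. Thus $(0,y]\times(t,t+\delta_j]$ contains at most one. Since $y\delta_j\le1$, we get $\sigma_j(t,y)\le1$, and (3.6) holds again.

Combine (3.2), (3.6) and the failure of (a). For $t\in E_V$ and $2\le m\le m_j$,
$$\Delta_t(y,e^{-j})\le\Big(\frac4m+\frac{2K}j\Big)(2ye^{-j}\ell)^{1/2}+(C_{1/m}+K)\ell.$$
Moving $t$ by at most $e^{-V}$ changes $\Pi_t(y,e^{-j}\cdot)$ by at most $1$ in norm. So the same bound, plus $1$, holds on $\overline{E_V}$. By monotonicity in $h$, for $t\in\bigcap_V\overline{E_V}$ and $e^{-j-1}<h\le e^{-j}$,
$$\frac{\Delta_t(y,h)}{(2yh\ell)^{1/2}}\le\sqrt e\Big(\frac4m+\frac{2K}j\Big)+(C_{1/m}+K+1)\Big(\frac{\ell}{2yh}\Big)^{1/2}.$$
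The restriction $y\ge e^{j/2}$ is automatic once $yh\ge1$. Letting $h\to0$ and $yh/\ell\to\infty$, and then $m\to\infty$, gives (3.1). Lemma 3.1, applied to all rational $\gamma\in[0,1)$ and all $I$ with rational endpoints, proves Theorem 1. $\square$

## 4. Proof of Theorem 2

### 4.1 Reduction to a stationary Gaussian field

**Fact 2** (Komlós, Major and Tusnády, 1975). *On a suitable probability space, there is a Wiener sheet $W$ on $[0,\infty)^2$ such that, almost surely,*
$$\sup_{0\le t\le1}\big|\sqrt n\,\alpha_n(t)-W(n,t)+tW(n,1)\big|=O((\log n)^2).$$

Define
$$Y_t(u,v)(s):=e^{(v-u)/2}\big(W(e^u,t+e^{-v}s)-W(e^u,t)\big),\qquad X_t(u,v):=Y_t(u,v)(1).$$
Each $Y_t(u,v)$ is a Wiener process on $[0,1]$. The field $Y_t$ is stationary in $(u,v)$, and its law does not depend on $t$. The field $X_t$ has covariance $\exp(-\frac12|u-u'|-\frac12|v-v'|)$, and
$$Y_t(u,v)(s)=\sqrt s\,X_t(u,v-\log s).\tag{4.1}$$

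Let $\mathcal K:=\{(u,v):u>0,\ au\le v\le bu\}$. To $(u,v)\in\mathcal K$ we associate $n:=\lfloor e^u\rfloor$ and $h:=n^{-v/u}\in\mathcal H_n$. Every pair $(n,h)$ with $h\in\mathcal H_n$ arises in this way.

**Lemma 4.1.** *Almost surely, as $u\to\infty$,*
$$\|Y_{t'}(u,v)\|=O(u),\qquad\sup_{s\le v^{-8}}|Y_{t'}(u,v)(s)|=O(u^{-3}),$$
$$\big\|h^{-1/2}\mathcal D_{n,h,t}-Y_{t'}(u,v)\big\|=O(u^{-3}),$$
*uniformly in $(u,v)\in\mathcal K$, $t\in[0,1-h]$ and $t'\in[0,1]$ with $|t-t'|\le\delta_v$.*

*Proof.* For each integer $k\ge1$, apply Fact 1 with $z=2k$ to the $O(e^k)$ rectangles
$$(0,e^{k+1}]\times(le^{-i},(l+2)e^{-i}],\qquad-1\le i\le k,\quad0\le l\le2e^i.$$
The Borel–Cantelli lemma gives, for all large $u$ and all $s,s'\in[0,2]$,
$$|W(e^u,s)-W(e^u,s')|\le u\,e^{u/2}\big(|s-s'|+e^{-u}\big)^{1/2}.\tag{4.2}$$
This implies the first two estimates, and also $\|Y_t(u,v)-Y_{t'}(u,v)\|=O(u^{-3})$.

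Fact 1, applied to $(n,n+1]\times(0,2]$, gives $\sup_{s\le2}|W(n,s)-W(e^u,s)|=O(u)$. We also have $h=e^{-v}(1+O(e^{-u}))$. Together with Fact 2 and (4.2), these bounds yield
$$\sqrt n\,\mathcal D_{n,h,t}=e^{(u-v)/2}Y_t(u,v)+O(u^2)+O(ue^{u/2-v}).$$
Divide by $\sqrt{nh}=e^{(u-v)/2}(1+O(e^{-u}))$. The resulting errors are exponentially small in $u$, because $au\le v\le bu$. $\square$

We shall use the grids $\mathcal T_V:=\delta_V\mathbb Z\cap[0,1]$, which have $e^{V+o(V)}$ points.

### 4.2 Decoupling

**Fact 3** (Chen, Dafnis and Paouris, 2015, Theorem 1(i)). *Let $Z_1,\dots,Z_m$ be centred, jointly Gaussian vectors. Suppose that*
$$\operatorname{Var}\sum_i\langle c_i,Z_i\rangle\le p\sum_i\operatorname{Var}\langle c_i,Z_i\rangle$$
*for all vectors $c_i$. Then $\mathbb P(Z_i\in A_i\text{ for all }i)\le\prod_i\mathbb P(Z_i\in A_i)^{1/p}$ for all Borel sets $A_i$.*

For $T,G>0$, a *$(T,G)$-square* is a set $Q_{k,l}:=(T+G)(k,l)+[0,T]^2$ with $(k,l)\in\mathbb Z^2$. Put
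$$p(G):=\Big(\frac{1+e^{-G/2}}{1-e^{-G/2}}\Big)^2.$$

**Lemma 4.2.** *Let $Q$ range over finitely many $(T,G)$-squares, and let $A_Q$ be an event determined by the restriction of $X_t$ to $Q$. Then*
$$\mathbb P\Big(\bigcap_QA_Q\Big)\le\prod_Q\mathbb P(A_Q)^{1/p(G)}.$$

*Proof.* Consider the Gaussian space of a stationary process on $\mathbb R$ with covariance $e^{-|u-u'|/2}$. Let $P_k$ be the orthogonal projection onto the closed span of its values on $k(T+G)+[0,T]$. The Markov property gives $\|P_kP_{k'}\|_{\rm op}\le e^{-G|k-k'|/2}$.

The Gaussian space of $X_t$ is the tensor square of this space, and the projection associated with $Q_{k,l}$ is $P_k\otimes P_l$. So the absolute correlation between linear functionals of $X_t$ on $Q_{k,l}$ and on $Q_{k',l'}$ is at most $e^{-G(|k-k'|+|l-l'|)/2}$. These bounds sum to $p(G)$ over $(k',l')$, which gives the variance condition of Fact 3 with $p=p(G)$.

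This proves the lemma for events that depend on finitely many values. The general case follows by approximation. $\square$

### 4.3 End of the proof

Fix $g$ with $\|g\|_H^2<2$. For a large integer $V$, consider the $(8\log V,1)$-squares contained in $\mathcal K\cap\{V/2\le v\le V\}$. There are at least $cV^2/(\log V)^2$ of them. Here and below, $c>0$ denotes constants that do not depend on $V$.

Call such a square, with lower left corner $(u,v)$, *successful for $t'$* if
$$\sup_{V^{-8}\le s\le1}\big|Y_{t'}(u,v)(s)-(2\log u)^{1/2}g(s)\big|\le1.$$
By (4.1), this event is determined by $X_{t'}$ on the square. For a Wiener process $B$, the Cameron–Martin formula and symmetry give
$$\mathbb P(\|B-f\|\le1)\ge e^{-\|f\|_H^2/2}\,\mathbb P(\|B\|\le1).$$
So each square is successful with probability at least $cV^{-\|g\|_H^2}$. Lemma 4.2 yields
$$\mathbb P(\text{no square is successful for }t')\le\exp\Big(-c\,\frac{V^{2-\|g\|_H^2}}{(\log V)^2}\Big).\tag{4.3}$$

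Suppose that $\|g\|_H<1$. Then (4.3) is summable over $V$ and $t'\in\mathcal T_V$. Almost surely, for all large $V$, every point of $\mathcal T_V$ therefore has a successful square.

Given any $t\in[0,1)$, choose $t'\in\mathcal T_V$ within $\delta_V$ of $t$, and let $(u,v)$ be the corner of a square that is successful for $t'$. Lemma 4.1 and the bound $|g(s)|\le\sqrt{2s}$ show that, for large $V$,
$$\big\|h^{-1/2}\mathcal D_{n,h,t}-(2\log u)^{1/2}g\big\|\le2.$$
Hence $g\in\mathcal C(t)$ for every $t$. Since $\mathcal C(t)$ is closed, a countable dense family of such $g$ gives (i).

For fixed $t$, take $t'=t$. The bound (4.3) is summable in $V$ whenever $\|g\|_H^2<2$, so $\mathcal C(t)\supset\sqrt2\,\mathcal S$ almost surely. The opposite inclusion is Varron's theorem (1.2). $\square$

## 5. Proof of Theorem 3

We need two more known results.

**Fact 4.** *Let $Z$ be a centred Gaussian element of a separable Banach space, and let $A,A'$ be closed, symmetric, convex sets. Then:*

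*(i) $\mathbb P(Z+f\in A)\le\mathbb P(Z\in A)$ for every $f$* (Anderson, 1955);

*(ii) $\mathbb P(Z\in A\cap A')\ge\mathbb P(Z\in A)\,\mathbb P(Z\in A')$* (Royen, 2014; see Latała and Matlak, 2017, Theorem 1 and Remark 3).

**Fact 5** (Chan and Lai, 2006; see Kabluchko, 2011, Theorem 5 and the proof of Proposition 1). *Let $X$ be a continuous centred Gaussian field with covariance $\exp(-\frac12|u-u'|-\frac12|v-v'|)$. For a compact rectangle $Q$ of area $|Q|>0$,*
$$\mathbb P\Big(\sup_QX>\lambda\Big)\sim\frac{|Q|}{4\sqrt{2\pi}}\,\lambda^3e^{-\lambda^2/2},\qquad\lambda\to\infty.$$

### 5.1 The probability that one location is slow

Put $L(u):=2\log u+3\log\log u$. We omit the index $t$ when it plays no role.

**Lemma 5.1.** *Let $Q=[u_0,u_1]\times[v_0,v_1]$ be fixed, with $|Q|>0$. As $u\to\infty$, uniformly for bounded $x$,*
$$\mathbb P\Big(\sup_QX^2>L(u)+x\Big)\sim\mathbb P\Big(\sup_Q\|Y\|^2>L(u)+x\Big)\sim\frac{|Q|\,e^{-x/2}}{\sqrt\pi\,u}.$$

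*Proof.* Let $\lambda^2=L(u)+x$. Increments of $X$ have variance at most $2$. By Borell's inequality,
$$\mathbb P\Big(\sup_QX>\lambda,\ \inf_QX<-\lambda\Big)\le e^{-(1-o(1))\lambda^2}.$$
So Fact 5 gives
$$\mathbb P\Big(\sup_Q|X|>\lambda\Big)\sim\frac{|Q|}{\sqrt{8\pi}}\,\lambda^3e^{-\lambda^2/2}\sim\frac{|Q|\,e^{-x/2}}{\sqrt\pi\,u}.$$

Next, by (4.1),
$$\sup_Q|X|\le\sup_Q\|Y\|\le\max\Big(\sup_Q|X|,\ \sup_{u_0\le u'\le u_1}\|Y(u',v_1)\|\Big).$$
The $C[u_0,u_1]$-valued process $s\mapsto Y(\cdot,v_1)(s)$ has independent symmetric increments. By Lévy's inequality, the last supremum exceeds $\lambda$ with probability at most $2\,\mathbb P(\sup_{u'}|X(u',v_1)|>\lambda)$. This is $o(1/u)$, because an edge of $Q$ lies in rectangles of arbitrarily small area. $\square$

For a bounded nonincreasing function $\chi$ on $[0,\infty)$ and integers $3\le w\le V$, define
$$A^\chi_{w,V}(t):=\big\{\|Y_t(u,v)\|^2\le L(u)+\chi(v)\ \text{ for all }(u,v)\in\mathcal K\text{ with }w\le v<V\big\}.$$
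Let $\widetilde A^\chi_{w,V}(t)$ be the larger event obtained by replacing $\|Y_t\|$ with $|X_t|$. Set
$$\Theta_\chi(V):=\int_0^V\theta(\chi(v))\,dv.$$

**Proposition 5.1.** *Fix $M>0$ and an integer $w_0\ge3$ with $L(w_0)\ge M+1$. As $V\to\infty$, uniformly over nonincreasing $\chi$ with $|\chi|\le M$,*
$$\log\mathbb P(A^\chi_{w_0,V})=-\Theta_\chi(V)+o(V),\qquad\log\mathbb P(\widetilde A^\chi_{w_0,V})=-\Theta_\chi(V)+o(V).$$

*Proof.* It suffices to bound the first probability from below and the second from above.

Consider the unit squares $[k,k+1]\times[j,j+1]$ with integer corners that meet $\mathcal K$, for $w_0\le j<V$. They all satisfy $k\ge j$. By Fact 4(ii) and stationarity,
$$\mathbb P(A^\chi_{w_0,V})\ge\prod_{j,k}\mathbb P\Big(\sup_{[0,1]^2}\|Y\|^2\le L(k)+\chi(j+1)\Big).\tag{5.1}$$
Every factor is at least $\mathbb P(\sup_{[0,1]^2}\|Y\|\le1)>0$. By Lemma 5.1, its logarithm is
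$$-(1+o(1))\frac{e^{-\chi(j+1)/2}}{\sqrt\pi\,k}\qquad\text{as }j\to\infty.$$
For a given $j$, the index $k$ runs from $j/b+O(1)$ to $j/a+O(1)$, so that $\sum_k1/k\to\log(b/a)$. Row $j$ thus contributes $-\theta(\chi(j+1))+o(1)$ to the logarithm of the product. Since $\theta\circ\chi$ is bounded and monotone, the total is $-\Theta_\chi(V)+o(V)$.

For the upper bound, fix $T$ and $G$, and consider the $(T,G)$-squares contained in $\mathcal K\cap\{w_0\le v<V\}$. On such a square $Q$, with lower left corner $(u,v)$, the event $\widetilde A^\chi_{w_0,V}$ forces $\sup_QX^2\le L(u+T)+\chi(v)$. By Lemma 5.1, the logarithm of the probability of this inequality is
$$-(1+o(1))\frac{T^2e^{-\chi(v)/2}}{\sqrt\pi\,u}.$$
Apply Lemma 4.2 and sum as before, now over a lattice of mesh $T+G$. This gives
$$\log\mathbb P(\widetilde A^\chi_{w_0,V})\le-\frac{T^2}{p(G)(T+G)^2}\,\Theta_\chi(V)+o(V).$$
The fraction can be made arbitrarily close to $1$ by taking first $G$ and then $T$ large. All errors are uniform in $\chi$, and $\Theta_\chi(V)\le\theta(-M)V$. The result follows. $\square$

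### 5.2 The upper bound on the dimension

Fix $x'\in\mathbb R$, and suppose that $\widetilde\Lambda(t)<x'$. By Lemma 4.1, there is an integer $w$, which we may take as large as we wish, with the following property. For every $V>w$, the event $\widetilde A^{x'}_{w,V}(t')$ occurs at some $t'\in\mathcal T_V$ within $\delta_V$ of $t$.

Let $S_w$ be the set of all $t$ having this property for a given large $w$. Let $Z_{w,V}$ count the $t'\in\mathcal T_V$ at which $\widetilde A^{x'}_{w,V}(t')$ occurs. Proposition 5.1 gives
$$\mathbb EZ_{w,V}=\exp\big((1-\theta(x'))V+o(V)\big).$$
By Markov's inequality and the Borel–Cantelli lemma, for each $\varepsilon>0$ we have almost surely $Z_{w,V}\le e^{(1-\theta(x')+\varepsilon)V}$ for all large $V$.

The set $S_w$ is covered by $Z_{w,V}$ intervals of length $2\delta_V$. So it is empty if $\theta(x')>1$, and has dimension at most $1-\theta(x')$ otherwise. Take the union over $w$, and let $x'$ run through the rationals. We conclude that, almost surely,
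$$\widetilde\Lambda\ge x_*\ \text{ on }[0,1),\qquad\dim\{\widetilde\Lambda\le x\}\le1-\theta(x)\quad\text{for all }x\ge x_*.\tag{5.2}$$

### 5.3 The probability that two locations are slow

Fix $x\ge x_*$, put $M:=|x|+2$, and choose $w_0$ as in Proposition 5.1. Write $p_V:=\mathbb P(A^\chi_{w_0,V})$.

An error $e^{o(V)}$ would be too large for the second moment method. The point of the next lemma is that its error depends only on the distance between the two locations.

**Lemma 5.2.** *There is a sequence $\eta_w\downarrow0$, $w\ge w_0$, with the following property. Let $\chi:[0,\infty)\to[x,x+1]$ be nonincreasing, let $V>w_0$, and let $0<t'-t\le e^{-w_0}$. Then, with $w:=\lceil-\log(t'-t)\rceil$,*
$$\mathbb P\big(A^\chi_{w_0,V}(t)\cap A^\chi_{w_0,V}(t')\big)\le p_V^2\exp\big(\Theta_\chi(w)+\eta_ww\big).$$

*Proof.* Denote the left side by $P$. All error terms below are uniform in $\chi$ and $V$. If $V\le w$, then $P\le p_V\le p_V^2/p_w$, and Proposition 5.1 applies to $p_w$.

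Suppose that $V>w$. Put $t'':=t'+e^{-w}$, and let $\mathcal F$ be the $\sigma$-field generated by the white noise in the strip $(0,\infty)\times(t,t'']$. The events $A^\chi_{w,V}(t)$ and $A^\chi_{w,V}(t')$ depend on the strips over $(t,t']$ and $(t',t'']$ respectively. So they are independent and belong to $\mathcal F$. By Fact 4(ii), each has probability at most $p_V/p_w$.

In particular, $P\le p_V^2/p_w^2$. In view of (5.1), this is enough for bounded $w$.

For large $w$, put $w':=\lfloor w-\sqrt w\rfloor$. When $v<w'$, we can write
$$X_{t'}(u,v)=e^{(v-w)/2}X_{t'}(u,w)+X^\circ(u,v),\tag{5.3}$$
where
$$X^\circ(u,v):=e^{(v-u)/2}\big(W(e^u,t'+e^{-v})-W(e^u,t'')\big).$$
The first term on the right of (5.3) is $\mathcal F$-measurable, and $X^\circ$ is independent of $\mathcal F$.

Let $A^\circ$ be the event $\widetilde A^\chi_{w_0,w'}(t')$ with $X^\circ$ in place of $X_{t'}$. Fact 4(i) gives
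$$\mathbb P\big(\widetilde A^\chi_{w_0,w'}(t')\mid\mathcal F\big)\le\mathbb P(A^\circ),$$
and therefore
$$P\le\mathbb P(A^\circ)\,p_V^2/p_w^2.\tag{5.4}$$

To estimate $\mathbb P(A^\circ)$, consider the event
$$H:=\Big\{\sup_{0\le u\le w/a}|X_{t'}(u,w)|\le w\Big\}.$$
It belongs to $\mathcal F$, and by Fact 1 it has probability at least $1/2$ for large $w$. On $H$, the first term on the right of (5.3) is at most $we^{-\sqrt w/2}$ in absolute value, for $(u,v)\in\mathcal K$ with $w_0\le v<w'$. In that region, $L(u)=O(\log w)$. Hence, for large $w$,
$$A^\circ\cap H\subset\widetilde A^{\chi+1/w}_{w_0,w'}(t').$$
By independence and Proposition 5.1,
$$\mathbb P(A^\circ)\le2\,\mathbb P\big(\widetilde A^{\chi+1/w}_{w_0,w'}\big)=\exp\big(-\Theta_\chi(w)+o(w)\big).$$
Insert this and $p_w=\exp(-\Theta_\chi(w)+o(w))$ into (5.4). We obtain $P\le p_V^2\exp(\Theta_\chi(w)+o(w))$, as required. $\square$

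### 5.4 End of the proof

Since $(\eta_w)$ does not depend on $\chi$, we can choose $\chi$ so as to absorb it. Define $\chi$ by
$$\theta(\chi(v)):=\max\big\{\theta(x+1),\ \theta(x)-\eta_w-w^{-1/2}\big\},\qquad w=\max(w_0,\lceil v\rceil).$$
This function is nonincreasing, takes values in $[x,x+1]$, and tends to $x$. For large integers $w$,
$$\Theta_\chi(w)+\eta_ww\le w\,\theta(\chi(w))+\eta_ww=\theta(x)w-\sqrt w.$$

Let $I\subset[0,1)$ be a nondegenerate compact interval of length at most $e^{-w_0}$. Let $E_V$ be the set of $t\in I$ at which $A^\chi_{w_0,V}(t)$ occurs. These sets are closed and decreasing. By Lemma 4.1, their intersection is almost surely contained in $\{\Lambda\le x\}$. By Lemma 5.2, the two-point condition of Lemma 3.1 holds with
$$\kappa(r)=C\,r^{-\theta(x)}\exp\big(-\sqrt{\log(1/r)}\big)$$
for some constant $C$.

Put $\gamma:=1-\theta(x)\in[0,1)$. Then $\int_0^1r^{-\gamma}\kappa(r)\,dr<\infty$. So, almost surely, $I\cap\{\Lambda\le x\}$ carries a probability measure $\mu$ of finite $\gamma$-energy.

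By (5.2), each set $\{\widetilde\Lambda\le x-1/m\}$, $m\ge1$, is either empty or of dimension less than $\gamma$. It is therefore $\mu$-null. Since $\widetilde\Lambda\le\Lambda$, the measure $\mu$ is carried by
$$I\cap\{\widetilde\Lambda=\Lambda=x\}.$$
This set is thus nonempty and has dimension at least $1-\theta(x)$. Together with (5.2), this proves (ii) for both $\Lambda$ and $\widetilde\Lambda$. Taking $x=x_*$, and letting $I$ run through the short intervals with rational endpoints, proves (i). $\square$
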